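# Sharp Sample Sizes for Detecting and Ranking Rewired Genes in Gaussian Co-Expression Networks

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Graph differential analysis ranks genes by how much their connections differ between two biological states. The networks being compared are inferred from far fewer samples than there are genes, so it is unclear how much of such a ranking the data can support. We answer this question for covariance networks on $n$ genes, inferred from $m$ Gaussian samples per state. We assume that variances are at most one and eigenvalues are at least $\sigma^2$, with no sparsity, rank or eigengap condition. A gene's change is measured by its largest standardized change in covariance with any linear combination of genes. For $m$ between $\sqrt n$ and a small multiple of $n$, we determine, up to absolute constants, how large a change must be to be ranked reliably above a given smaller one. A single polynomial-time ranking attains this limit. For fixed $\sigma$, placing a gene with a change of fixed size above an unchanged gene takes order $n^{2/3}$ samples. A uniformly consistent ranking of all genes exists if and only if $m\log^2 n/n\to\infty$.

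## 2 Introduction

A gene can keep its mean expression and still change its partners. Graph differential analysis looks for such genes by inferring one network per state and comparing the two node by node. The node2vec2rank (n2v2r) method of Mandros et al. does this with unfolded adjacency spectral embedding (UASE; Gallagher et al., 2021). It ranks genes by the distance between their two representations and aggregates the rankings over embedding dimensions.

The guarantees for n2v2r concern low-rank graphs with independent edges, as do those for related node-level tests (Zheng, 2025). In that model every additional node supplies new observations. In a co-expression network, by contrast, all edges are computed from the same few samples. Levin (2026) proved consistency of spectral embedding for a single correlation network, assuming low rank and at least order $n$ observations per node. Other results test whole covariance matrices (Li and Chen, 2012) or estimate a sparse difference (Cai and Zhang, 2016). They leave open how many samples a correct ranking requires when the networks are dense and have arbitrary rank.

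The closest statistical work concerns explained variance in regression. With known covariance, order $\sqrt n$ samples suffice to estimate it (Dicker, 2014; Verzelen and Gassiat, 2018). Kong and Valiant (2018) obtained sublinear sample sizes, with lower bounds, for unknown covariance of bounded operator norm and bounded coefficients. They also showed that order $n$ samples are needed without any assumption. Related work treats Euclidean mean testing with unknown covariance (Blanchard and Fermanian, 2021) and quadratic forms of a precision matrix (Hong et al., 2026). A bounded operator norm is unsuitable for co-expression, because a large gene module produces an eigenvalue proportional to its size.

Here we solve the ranking problem for Gaussian data with bounded variances and a floor on the eigenvalues. The largest eigenvalue may be of order $n$. Theorem 1 gives the optimal resolution of a ranking, including its logarithmic factor, when $\sqrt n\le m\le c_0n$. Theorem 2 gives the exact condition for uniform consistency at a fixed floor. Theorem 3 treats the distance used by n2v2r itself. The lower bounds concern the raw samples, so they apply to every network inference and embedding pipeline.

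Several ingredients have precedents. Unbiased estimates of matrix polynomials appear in Kong and Valiant (2018) and, in related form, in Robins et al. (2008). Our Chebyshev construction follows the moment-matching approach of Wu and Yang (2019). The exponent $2/3$ has a counterpart in closeness testing of discrete distributions (Chan et al., 2014), where flattening (Diakonikolas and Kane, 2016) plays the role of our whitening step and Canonne et al. (2022) studied the tolerant problem. The main new step is an exact Fourier identity for sums of Wishart matrices. Through it, one variance estimate proves both the upper and the lower bounds.

## 3 Results

### 3.1 The Ranking Problem for Inferred Networks

We observe $m$ independent samples from each of $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ on $\mathbb R^n$. The covariance matrices are the weighted adjacency matrices of the two networks. We call the pair *admissible* if all variances are at most one and all eigenvalues are at least $\sigma^2$, where $0<\sigma\le 1/4$. These are Assumptions 1, 2 and 3 in Methods.

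Throughout, $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The norm $\|\cdot\|$ is the Euclidean or operator norm.

#### 3.1.1 Node Disparities

Write $S=\Sigma_1+\Sigma_2$, and let $\delta_i=(\Sigma_1-\Sigma_2)e_i$ be the change in the edges of gene $i$. Its *disparity* is

$$\theta_i=\delta_i^\top S^{-1}\delta_i=\max_{v\ne0}\frac{\{\mathrm{Cov}_1(X_i,v^\top X)-\mathrm{Cov}_2(X_i,v^\top X)\}^2}{\mathrm{Var}_1(v^\top X)+\mathrm{Var}_2(v^\top X)}. \tag{1}$$

By Cauchy–Schwarz, $0\le\theta_i\le2$. The degree difference examines one direction $v$, and a $d$-dimensional spectral embedding examines $d$ directions. The disparity examines all of them, so no dimension has to be chosen. It is also the squared distance between the representations of gene $i$ in the joint embedding $\Sigma_1S^{-1/2},\Sigma_2S^{-1/2}$.

To compare it with n2v2r, let $s_j$ and $u_j$ be the singular values and left singular vectors of $(\Sigma_1\mid\Sigma_2)$. The squared Euclidean UASE distance in dimension $d$ is $\sum_{j\le d}(u_j^\top\delta_i)^2/s_j$. It increases with $d$ to

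$$\eta_i=\delta_i^\top(\Sigma_1^2+\Sigma_2^2)^{-1/2}\delta_i\le\sqrt2\,\theta_i. \tag{2}$$

The inequality follows from $\Sigma_1^2+\Sigma_2^2\succeq S^2/2$ and operator monotonicity of the square root.

#### 3.1.2 The Resolution of a Ranking

A ranking is any rule, possibly randomized, that orders the genes using the samples. For $b>a$, it *resolves* $(a,b)$ if, for every admissible pair and every two genes with $\theta_i\ge b$ and $\theta_j\le a$, it places $i$ above $j$ with probability at least $3/4$. Let $b^*(a)$ be the infimum of the values $b$ for which some ranking resolves $(a,b)$. For $a\le1$ we have $a\le b^*(a)\le2$.

A sequence of rankings is *uniformly consistent* for $\theta$ if, for every $\varepsilon>0$, the probability of misordering any two genes with $\theta_i\ge\theta_j+\varepsilon$ tends to zero, uniformly over admissible pairs.

### 3.2 A Consensus Ranking from Whitened Covariances

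We use at most $n$ samples from each cohort, and split each cohort into four parts of size $N=\lfloor m/4\rfloor$. Adding corresponding samples from the two cohorts gives *pooled samples* with law $N(0,S)$. Sample covariances are uncentered. The constants $C_1,C_2$ below are absolute.

1. **Whiten.** Let $\hat S$ be the covariance of the pooled samples in part one. Set $\lambda=C_1n/m$ and $W=\{2(\hat S+\lambda I)\}^{-1/2}$.

2. **Estimate the changes twice.** Let $\hat\delta_i'$ and $\hat\delta_i''$ be the $i$-th columns of the differences of sample covariances in parts two and three.

3. **Estimate matrix powers.** Multiply the pooled samples in part four by $W$. For each $k\le\log m$, form $k$ disjoint batches of size $\lfloor N/k\rfloor$, with sample covariances $\hat B_1,\dots,\hat B_k$. Set $P_0=I$ and, summing over permutations,
$$P_k=\frac1{k!}\sum_{\pi}\hat B_{\pi(1)}\cdots\hat B_{\pi(k)}. \tag{3}$$

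4. **Score at each degree.** With $T_\ell$ the Chebyshev polynomial, define
$$f_\ell(x)=1-\frac{1-T_\ell(1-2x)}{2\ell^2x}=\sum_{k=0}^{\ell-2}q_{\ell k}x^{k+1},\qquad \hat\theta_{i,\ell}=\sum_{k=0}^{\ell-2}q_{\ell k}(W\hat\delta_i')^\top P_k(W\hat\delta_i'').$$

5. **Aggregate.** Rank the genes in decreasing order of
$$\hat\theta_i=\max_{2\le\ell\le\log m}\left\{\hat\theta_{i,\ell}-C_2^\ell/\sqrt m\right\}. \tag{4}$$

As in color coding (Alon et al., 1995), recursion over subsets of batches evaluates (3) with at most $k2^k$ matrix products. The procedure therefore runs in polynomial time.

### 3.3 Optimal Resolution and Uniform Consistency

Theorem 1 states that this ranking is optimal at all levels $a$ simultaneously. All proofs are in Methods.

**Theorem 1 (Optimal resolution).** *There is an absolute constant $c_0>0$ such that, under Assumptions 1, 2 and 3, for $\sqrt n\le m\le c_0n$ and $0\le a\le1$,*

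$$b^*(a)\asymp\min\left\{1,\ a+\frac{n}{\sigma^2m}\left(\frac1{\sqrt m}+\frac{a}{\log^2(e+a\sqrt m)}\right)\right\}. \tag{5}$$

*The upper bound is attained by ranking (4), which uses neither $a$ nor $\sigma$.*

At $a=0$, the smallest detectable change has order $\min\{1,n/(\sigma^2m^{3/2})\}$. For fixed $\sigma$, a change of small fixed size therefore becomes visible at $m$ of order $n^{2/3}$.

Ordering two genes that have both changed is much harder. For $a\ge m^{-1/4}$, one disparity must in the worst case exceed the other by a factor of order $1+n/(\sigma^2m\log^2m)$, up to the cap in (5). Theorem 2 identifies when the whole ranking becomes correct.

**Theorem 2 (Threshold for uniform consistency).** *Under Assumptions 1, 2 and 3, fix $\sigma$ and let $n\to\infty$. A uniformly consistent ranking for $\theta$ exists if and only if $m\log^2n/n\to\infty$. More precisely:*

*(i) If $m\log^2n/n\to\infty$ and $m\le n$, then, with probability tending to one uniformly over admissible pairs,*
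$$\max_{i\in[n]}|\hat\theta_i-\theta_i|\le\frac{Cn}{\sigma^2m\log^2n}.$$

*(ii) If $m\le Kn/\log^2n$ for a fixed $K$, then for large $n$ every ranking fails as follows. On some admissible pair, it misorders two genes whose disparities differ by at least $e^{-C\sqrt K}$, with probability at least $1/3$.*

All $n$ disparities can thus be estimated at once with $m=o(n)$ samples, although they depend on the inverse of an unstructured $n\times n$ matrix.

### 3.4 Consequences for the Node2vec2rank Distance

The untruncated UASE distance has the same detection threshold, but ranking by it is far more expensive.

**Theorem 3 (Sample sizes for the UASE distance).** *Under Assumptions 1, 2 and 3, fix $\sigma$ and let $n\to\infty$.*

*(i) For fixed $0<b\le\sigma$, the least $m$ at which $(0,b)$ can be resolved with $\eta$ in place of $\theta$ has order $n^{2/3}$, with constants depending on $\sigma$ and $b$.*

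*(ii) No ranking is uniformly consistent for $\eta$ if $m\le cn^{3/2}$. Untruncated UASE of the sample covariances is uniformly consistent for $\eta$ if $m/n^2\to\infty$.*

Up to a constant, (1) normalizes by the arithmetic mean of the two networks and (2) by their quadratic mean. This choice moves the cost of uniform consistency from fewer than $n$ samples to at least order $n^{3/2}$.

## 4 Discussion

Finding rewired genes and ordering them are statistically different tasks. In the hardest networks, order $m$ expression programs each have variance of order $n/m$. There are too many of them to estimate and remove, and their fluctuations hide changes in directions of low variance. Detection only requires the visible part of a change to exceed the noise. Ranking must also distinguish a small change in a prominent direction from a large change in a faint one.

The results also apply to a single cohort. Reversing the sign of one variable in half of the samples makes its disparity twice the variance explained by the other variables. Our proofs therefore give the same threshold $n/\log^2n$ for consistent estimation of explained variance under Assumptions 1, 2 and 3 with fixed $\sigma$.

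The guarantees are worst-case statements with unoptimized constants, so they do not prescribe a cohort size for a particular study. We have not evaluated ranking (4) on data. The upper bounds concern Gaussian samples and covariance weights, and we do not prove them for correlation or soft-thresholded weights. The gap between $n^{3/2}$ and $n^2$ in Theorem 3(ii) remains open.

## 5 Methods

### 5.1 Assumptions and Standard Tools

**Assumption 1 (Gaussian sampling).** *Cohort $k\in\{1,2\}$ consists of $m$ samples from $N(0,\Sigma_k)$, and all samples are independent.*

Unknown means can be removed by orthogonal contrasts, at the cost of one sample per cohort.

**Assumption 2 (Bounded variances).** *$(\Sigma_k)_{ii}\le1$ for all $i$ and $k$.*

**Assumption 3 (Noise floor).** *$\Sigma_k\succeq\sigma^2I$ for both $k$, where $0<\sigma\le1/4$.*

Assumption 3 holds whenever each gene carries independent noise of variance at least $\sigma^2$.

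We write $\kappa=n/(\sigma^2m)$. The range in Theorem 1 forces $m\ge1/c_0$, so we may assume that $m$ exceeds any given absolute constant. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use the following facts.

**(F1)** Let $\hat B$ be the covariance of $N$ samples from $N(0,B)$. If $\|B\|\le1$ and $\max(1,\operatorname{tr}B)\le t\le N$, then $\|\hat B-B\|\le C\sqrt{t/N}$ with probability at least $1-e^{-t}$ (Koltchinskii and Lounici, 2017).

**(F2)** If $\Gamma$ has independent standard normal entries and $B\succeq0$, then $\mathbb E\|B^{1/2}\Gamma B^{1/2}\|\le2\sqrt{\|B\|\operatorname{tr}B}$ (Halko et al., 2011, Proposition 10.1).

**(F3)** A polynomial of degree at most $2\ell$ in Gaussian variables has $L^4$ norm at most $3^\ell$ times its $L^2$ norm (Janson, 1997, Chapter 5).

**(F4)** The squared length of the projection of a uniform unit vector in $\mathbb R^p$ onto $2r$ coordinates exceeds $8r/p$ with probability at most $e^{-r}$ (Dasgupta and Gupta, 2003).

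**(F5)** With $|F|=(F^\top F)^{1/2}$, we have $\||F|-|F'|\|_{\mathrm F}\le\sqrt2\|F-F'\|_{\mathrm F}$ (Araki and Yamagami, 1981).

### 5.2 Variance of Symmetrized Products

The next lemma has a factor $C^k$ where a cruder argument would give $k^{O(k)}$. This is what determines the logarithmic factor in (5).

**Lemma 1.** *Take $N$ independent samples from $N(0,B)$ with $\|B\|\le1$. For $1\le k\le N$, form $k$ disjoint batches of size $\lfloor N/k\rfloor$, with covariances $\hat B_j$. For real $\beta$, put*
$$A=B-\beta I,\qquad P_k=\frac1{k!}\sum_\pi(\hat B_{\pi(1)}-\beta I)\cdots(\hat B_{\pi(k)}-\beta I).$$
*Then $\mathbb EP_k=A^k$. For unit vectors $u,v$ and $\tau\ge\max(k,\operatorname{tr}B)$,*
$$\operatorname{Var}(u^\top P_kv)\le\frac{C^k}{N}\left(\|A\|+\sqrt{\tau/N}\right)^{2k-2}.$$

*Proof.* The mean follows from independence. For symmetric $E$, write
$$u^\top(A+E)^kv=\sum_{t=0}^kF_t(E,\dots,E),$$
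where $F_t$ is a symmetric $t$-linear form. Put $E_j=\hat B_j-B$. Expanding the product and averaging over $\pi$ gives
$$u^\top P_kv=\sum_{t=0}^k\binom kt^{-1}\sum_{J\subset[k],\,|J|=t}F_t(E_j:j\in J).$$
Terms with different $J$ are orthogonal.

Let $G=B^{1/2}(\Gamma+\Gamma^\top)B^{1/2}/\sqrt2$, with independent copies $G_1,G_2,\dots$. The entries of $E_j$ have the same covariances as those of $\lfloor N/k\rfloor^{-1/2}G_j$. With $\phi_t=\mathbb EF_t(G_1,\dots,G_t)^2$, multilinearity gives
$$\operatorname{Var}(u^\top P_kv)=\sum_{t=1}^k\binom kt^{-1}\lfloor N/k\rfloor^{-t}\phi_t\le\sum_{t=1}^kt!\,(2e/N)^t\phi_t. \tag{6}$$
We used $\lfloor N/k\rfloor\ge N/(2k)$ and $k(k-1)\cdots(k-t+1)\ge(k/e)^t$.

Now set $Z=\sqrt{e/N}\,(G_1+\mathrm iG_2)$, and extend $F_t$ complex-linearly. By Wick's formula for circular complex Gaussians, the variables $F_t(Z,\dots,Z)$, $t\ge1$, are centered and orthogonal. Their second absolute moments are $t!(2e/N)^t\phi_t$. The right side of (6) therefore equals $\mathbb E|\psi-\mathbb E\psi|^2$ for $\psi=u^\top(A+Z)^kv$.

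The derivative of $\psi$ in any unit direction of the underlying standard normal entries has modulus at most $CkN^{-1/2}\|A+Z\|^{k-1}$. Applying the Poincaré inequality to the real and imaginary parts gives
$$\mathbb E|\psi-\mathbb E\psi|^2\le\frac{Ck^2}N\,\mathbb E\|A+Z\|^{2k-2}.$$
By (F2) and Gaussian concentration, the $L^{2k}$ norm of $\|Z\|$ is at most $C(\sqrt{\operatorname{tr}B}+\sqrt k)/\sqrt N$. The claim follows. □

### 5.3 Upper Bounds

Throughout this subsection $m\le n$, so $\kappa\ge1$.

#### 5.3.1 Whitening

The matrix $B_0=S(S+\lambda I)^{-1}$ satisfies $\|B_0\|\le1$ and $\operatorname{tr}B_0\le2n/\lambda=2m/C_1$. Apply (F1) with $t=2m/C_1$ to the pooled samples multiplied by $(S+\lambda I)^{-1/2}$. For large $C_1$, with probability at least $1-e^{-2m/C_1}$, the error is at most $1/2$. Then
$$S+\lambda I\preceq W^{-2}\preceq3(S+\lambda I).$$
We condition on part one and assume this event.

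The matrix $B=WSW$ has the same eigenvalues as $S^{1/2}W^2S^{1/2}$, which lies between $B_0/3$ and $B_0$. Hence
$$(c/\kappa)I\preceq B\preceq I,\qquad\operatorname{tr}B\le N. \tag{7}$$
For a fixed gene $i$, put $\tilde\delta=W\delta_i$. Then $\theta_i=\tilde\delta^\top B^{-1}\tilde\delta$ and $\|\tilde\delta\|^2\le2$.

#### 5.3.2 Bias

For $\ell\ge2$ and $0<x\le1$, we claim that
$$\tfrac1{36}\min(1,\ell^2x)\le f_\ell(x)\le1,\qquad1-f_\ell(x)\le\frac1{\ell^2x},\qquad\sum_k|q_{\ell k}|\le6^\ell. \tag{8}$$

Write $x=\sin^2\varphi$ with $0<\varphi\le\pi/2$. Then
$$f_\ell(x)=1-\frac{\sin^2\ell\varphi}{\ell^2\sin^2\varphi}=\frac2{\ell^2}\sum_{s,t=1}^\ell\sin^2((s-t)\varphi).$$
The first expression gives $0\le1-f_\ell(x)\le1/(\ell^2x)$, and so $f_\ell(x)\ge1/2$ when $\ell^2x\ge2$.

If $\ell^2x<2$, then $\ell\varphi\le\pi/\sqrt2$. Since $\sin y\ge y/3$ on $[0,\pi/\sqrt2]$, the second expression gives $f_\ell(x)\ge(\ell^2-1)x/27\ge\ell^2x/36$.

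Finally, $T_\ell(1-2x)$ has only positive roots, so its coefficients alternate in sign. Their absolute sum is $T_\ell(3)\le6^\ell$. This proves (8).

The conditional mean of $\hat\theta_{i,\ell}$ is $V_{i,\ell}=\tilde\delta^\top B^{-1}f_\ell(B)\tilde\delta$. By (7) and (8),
$$c\min(1,\ell^2/\kappa)\,\theta_i\le V_{i,\ell}\le\theta_i,\qquad\theta_i-V_{i,\ell}\le C\kappa/\ell^2. \tag{9}$$

#### 5.3.3 Fluctuations

For $X\sim N(0,\Sigma)$ with $\Sigma_{ii}\le1$,
$$\operatorname{Cov}(X_iX)=\Sigma_{ii}\Sigma+\Sigma e_ie_i^\top\Sigma\preceq2\Sigma.$$
Thus $u=W\hat\delta_i'$ and $v=W\hat\delta_i''$ are independent, with mean $\tilde\delta$ and covariance $H\preceq2B/N$. In particular, $\mathbb E\|u\|^2=\mathbb E\|v\|^2\le4$.

Conditioning on $u,v$ and using Lemma 1 with $\beta=0$ and $\tau=N$ gives $\mathbb E\{u^\top(P_k-B^k)v\}^2\le C^k/N$. Moreover,
$$\operatorname{Var}(u^\top B^kv)=2\tilde\delta^\top B^kHB^k\tilde\delta+\operatorname{tr}(B^kHB^kH)\le12/N.$$
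By (8), the $L^2$ norm of $\hat\theta_{i,\ell}-V_{i,\ell}$ is at most $C^\ell/\sqrt m$.

This difference is a Gaussian polynomial of degree at most $2\ell$. By (F3), its fourth moment is at most $C_3^\ell/m^2$ for an absolute $C_3\ge1$. Choose $C_2=8C_3$. For $\varepsilon\ge0$, Markov's inequality gives
$$\mathbb P\left(|\hat\theta_{i,\ell}-V_{i,\ell}|>C_2^\ell/\sqrt m+\varepsilon\right)\le8^{-\ell}(1+\varepsilon\sqrt m)^{-3}.$$
We sum over $\ell\ge2$. Except with conditional probability $\frac1{56}(1+\varepsilon\sqrt m)^{-3}$,
$$\max_{2\le\ell\le\log m}\left\{V_{i,\ell}-2C_2^\ell/\sqrt m\right\}-\varepsilon\le\hat\theta_i\le\theta_i+\varepsilon. \tag{10}$$

**Proof of the upper bound in Theorem 1.** Suppose $\theta_i\ge b$ and $\theta_j\le a$. With probability at least $3/4$, the whitening event holds and (10) holds for both genes with $\varepsilon=0$. Take
$$\ell=\max\{2,\lfloor\log(e+a\sqrt m)/\log C_2\rfloor\}.$$
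Then $\ell\le\log m$, $\ell\asymp\log(e+a\sqrt m)$ and $C_2^\ell/\sqrt m\le a+C/\sqrt m$.

By (9) and (10), we have $\hat\theta_i>a\ge\hat\theta_j$ whenever
$$b\ge C\max(1,\kappa/\ell^2)(a+m^{-1/2}).$$
The right side is at most $C(a+\kappa/\sqrt m+\kappa a/\ell^2)$. Together with $b^*(a)\le2$, this gives the upper bound in (5). □

**Proof of Theorem 2(i).** Take $\ell=\lfloor\log m/(4\log C_2)\rfloor$ and $\varepsilon=m^{-1/10}$. The probability that whitening fails, or that (10) fails for some gene, is at most $e^{-2m/C_1}+nm^{-6/5}\to0$. Otherwise, (9) gives
$$\max_i|\hat\theta_i-\theta_i|\le C\kappa/\ell^2+2m^{-1/4}+m^{-1/10}\le C\kappa/\log^2n.$$
This tends to zero, so the ranking is uniformly consistent. When $m>n$, use only $n$ samples per cohort. □

### 5.4 A Comparison Inequality for Wishart Sums

Let $M$ be a positive integer, let $r=C_4M$, and let $z_1,\dots,z_r$ be independent standard normal vectors in $\mathbb R^M$. Form $P_k$ from them as in Lemma 1, with $B=I$ and $\beta=1$. Taking $\tau=M$ and the absolute integer $C_4$ large, we obtain
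$$\mathbb E(u^\top P_kv)^2\le4^{-k}/M\qquad(1\le k\le M,\ \|u\|=\|v\|=1). \tag{11}$$

Fix $x_0,\dots,x_\ell\in(0,1]$, and let $g_s,g_s'$ be further independent standard normal vectors. For a vector $\omega$ with nonnegative entries, define
$$G_\omega=\sum_{j=1}^rz_jz_j^\top+\sum_{s=0}^\ell x_s\left\{(g_s+\sqrt{\omega_s}e_1)(g_s+\sqrt{\omega_s}e_1)^\top+g_s'g_s'^\top\right\}.$$
For a real vector $h$, put $\gamma_k(h)=\sum_sh_sx_s(x_s-1)^{k-1}$.

**Lemma 2.** *With $h=\omega-\omega'$, the total variation distance between the laws of $G_\omega$ and $G_{\omega'}$ is at most*
$$M^{-1/2}\sum_{k=1}^M2^{-k}|\gamma_k(h)|+2^{-M}\|h\|_1.$$

*Proof.* For real symmetric $\Xi$, put $U_x=(I-2\mathrm ix\Xi)^{-1}-I$ and $U=U_1$. For standard normal $g$, Gaussian integration gives
$$\mathbb Ee^{\mathrm ix(g+\nu)^\top\Xi(g+\nu)}=e^{\nu^\top U_x\nu/2}\,\mathbb Ee^{\mathrm ixg^\top\Xi g},\qquad\mathbb E\big[(gg^\top-I)e^{\mathrm ixg^\top\Xi g}\big]=U_x\,\mathbb Ee^{\mathrm ixg^\top\Xi g}.$$

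Let $G(t)=G_{\omega'+th}$ for $0\le t\le1$, and let $\Phi_t=\mathbb Ee^{\mathrm i\operatorname{tr}\Xi G(t)}$. The first identity gives
$$\partial_t\Phi_t=\tfrac12\Phi_t\sum_sh_s\,e_1^\top U_{x_s}e_1. \tag{12}$$
The second identity and the independence of the batches give
$$\mathbb E\big[P_ke^{\mathrm i\operatorname{tr}\Xi G(t)}\big]=U^k\Phi_t,\qquad\mathbb E\big[P_M(g_s'g_s'^\top-I)e^{\mathrm i\operatorname{tr}\Xi G(t)}\big]=U^MU_{x_s}\Phi_t. \tag{13}$$

Diagonalizing $\Xi$ shows that $U_x=xU+(x-1)UU_x$. Iterating this identity,
$$U_x=\sum_{k=1}^Mx(x-1)^{k-1}U^k+(x-1)^MU^MU_x. \tag{14}$$

Define the real random variable
$$R=\frac12\sum_{k=1}^M\gamma_k(h)\,e_1^\top P_ke_1+\frac12\sum_sh_s(x_s-1)^M\,e_1^\top P_M(g_s'g_s'^\top-I)e_1.$$
It depends on neither $\Xi$ nor $t$. Equations (12)–(14) say that $\partial_t\Phi_t=\mathbb E[Re^{\mathrm i\operatorname{tr}\Xi G(t)}]$.

A finite signed measure is determined by its Fourier transform. Hence, for every Borel set $\mathcal B$ of symmetric matrices,
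$$\mathbb P(G_\omega\in\mathcal B)-\mathbb P(G_{\omega'}\in\mathcal B)=\int_0^1\mathbb E\big[R\,\mathbf 1\{G(t)\in\mathcal B\}\big]\,dt.$$
The total variation distance is therefore at most $\mathbb E|R|$. The stated bound follows from (11), the independence of $P_M$ and $g_s'$, and $\mathbb E\|(g_s'g_s'^\top-I)e_1\|^2=M+1$. □

### 5.5 Lower Bounds

#### 5.5.1 Networks That Cannot Be Told Apart

Assume $\sqrt n\le m\le c_0n$, and set
$$M=2m,\quad r=C_4M,\quad p=\lfloor n/2\rfloor-1,\quad\Lambda=\frac p{32r},\quad x_0=\frac{3\sigma^2}\Lambda\asymp\frac1\kappa.$$
For small $c_0$ we have $2r\le p$ and $x_0\le1/4$. For a nonnegative vector $w$, write $|w|=\sum_sw_s$.

**Lemma 3.** *Let $2(\ell+1)\le r$ and $x_1,\dots,x_\ell\in[x_0,1]$. Suppose that $w,w'\ge0$ satisfy $|w|,|w'|\le1$ and*
$$\sqrt M\sum_{k=1}^M2^{-k}|\gamma_k(w-w')|\le1/20. \tag{15}$$
*For every ranking, there are an admissible pair and genes $i,j$ with*
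$$\theta_i=\frac{2|w|}{1+|w|},\qquad\theta_j=\frac{2|w'|}{1+|w'|},\qquad\eta_i\ge\sigma\theta_i,$$
*such that $j$ is placed above $i$ with probability at least $1/3$.*

*Proof.* **Construction.** Let $D$ be the diagonal $p\times p$ matrix with $r$ entries $\Lambda$, two entries $\Lambda x_s$ for each $s=0,\dots,\ell$, and all remaining entries $\Lambda x_0$. Let $\mu_0$ equal $\sqrt{\Lambda x_sw_s}$ at the first of the two coordinates assigned to $s$, and zero elsewhere.

For a Haar orthogonal matrix $O$, put $\Psi=ODO^\top$ and $\mu=O\mu_0$. Then $\mu^\top\Psi^{-1}\mu=|w|\le1$, so $\mu\mu^\top\preceq\Psi$. A *module of type $w$* consists of a regulator $Y\sim N(0,1)$ and $p$ targets
$$X=\pm Y\mu+\xi,\qquad\xi\sim N(0,\Psi)\text{ independent of }Y.$$
The sign is $+$ in the first state and $-$ in the second.

**Disparities.** Let $\Omega=\Psi+\mu\mu^\top$. Within the module,
$$S=2\operatorname{diag}(1,\Omega),\qquad\Sigma_1^2+\Sigma_2^2=2\operatorname{diag}(1+\|\mu\|^2,\ \Omega^2+\mu\mu^\top).$$
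The regulator has $\delta=(0,2\mu)$, so $\theta=2\mu^\top\Omega^{-1}\mu=2|w|/(1+|w|)$. Since $\mu\mu^\top\preceq\Omega\preceq\sigma^{-2}\Omega^2$, we have $\Omega^2+\mu\mu^\top\preceq2\sigma^{-2}\Omega^2$. Operator monotonicity gives $\eta\ge\sigma\theta$.

**Admissibility.** Because $(v^\top\mu)^2\le v^\top\Psi v$ and $\Psi\succeq3\sigma^2I$,
$$\operatorname{Var}(tY+v^\top X)=(t\pm v^\top\mu)^2+v^\top\Psi v\ge\tfrac13(t^2+v^\top\Psi v)\ge\sigma^2(t^2+\|v\|^2).$$
Also $\Omega\preceq2\Psi\preceq6\sigma^2I+2\Lambda O\Pi O^\top$ for a coordinate projection $\Pi$ of rank $2r$. By (F4), all target variances are at most $3/8+1/2$, except with probability $pe^{-r}$.

**Distance between the two types.** Reverse the signs of the targets in the second cohort. The data become $y\sim N(0,I_M)$ and an $M\times p$ matrix $X_0O^\top$. Given $y$, the rows of $X_0$ are independent with laws $N(y_t\mu_0,D)$.

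Two matrices with the same row Gram matrix differ by an orthogonal factor on the right. Averaged over $O$, the law of $X_0O^\top$ given $(y,X_0)$ therefore depends only on $X_0X_0^\top$. So it suffices to compare the laws of $(y,X_0X_0^\top)$.

Condition on $y$ and rotate it to $\|y\|e_1$. Then $X_0X_0^\top/\Lambda$ is distributed as $G_{\|y\|^2w}$ plus an independent matrix whose law does not depend on $w$. Apply Lemma 2 and average using $\mathbb E\|y\|^2=M$. By (15), the data from types $w$ and $w'$ are at total variation distance at most $1/20+2M2^{-M}\le1/10$.

**Reduction to ranking.** Take two independent modules, adding one independent standard normal gene if $n$ is odd. Give them types $(w,w')$ under one hypothesis and $(w',w)$ under the other. These hypotheses are at total variation distance at most $1/5$.

Under one of them, the regulator of type $w'$ is therefore placed above the regulator of type $w$ with probability at least $2/5$. Inadmissible rotations have probability at most $ne^{-\sqrt n}\le1/15$. Some admissible choice of rotations thus has error probability at least $1/3$. □

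#### 5.5.2 Choosing the Weights

Let $\ell\ge1$, and let $x_0<x_1<\dots<x_\ell=1$ be the points at which
$$Q(x)=T_\ell\left(\frac{1+x_0-2x}{1-x_0}\right)$$
takes its alternating extreme values $Q(x_s)=(-1)^s$. Put $L_s=\prod_{t\ne s}x_t/(x_t-x_s)$, which has sign $(-1)^s$.

Lagrange interpolation gives $\sum_sL_sf(x_s)=f(0)$ for every polynomial $f$ of degree at most $\ell$. With $\rho=\ell\operatorname{artanh}\sqrt{x_0}\le2\ell\sqrt{x_0}$, it follows that
$$\sum_sL_s=1,\qquad\sum_s|L_s|=Q(0)=\cosh2\rho.$$
The positive and negative parts $L^+,L^-$ thus have masses $\cosh^2\rho$ and $\sinh^2\rho$.

For $0\le\alpha\le\tanh^2\rho$, define
$$w=\frac{\alpha L^+}{\sinh^2\rho},\qquad w'=\frac{\alpha L^-}{\sinh^2\rho},\qquad\text{so that}\quad|w|=\alpha\coth^2\rho\le1,\quad|w'|=\alpha. \tag{16}$$
Interpolation gives $\gamma_k(w-w')=0$ for $k\le\ell$. For larger $k$, the equality of first moments gives
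$$|\gamma_k(w-w')|\le\sum_s(w_s+w_s')x_s=2\sum_sw_s'x_s\le2\alpha.$$
Condition (15) therefore holds whenever $2^\ell\ge60\alpha\sqrt m$.

**Proof of the lower bound in Theorem 1.** First use Lemma 3 with $\ell=0$, $w'=0$ and $w_0=\min\{1,(20\sqrt Mx_0)^{-1}\}$. Since $|\gamma_k(w)|\le w_0x_0$, condition (15) holds. We obtain $\theta_j=0$ and $\theta_i\ge w_0$, so
$$b^*(a)\ge c\min\{1,\kappa/\sqrt m\}.$$

Next use (16) with $\ell=\lceil\log_2(60(e+a\sqrt m))\rceil$ and $\alpha=\min\{a/2,\tanh^2\rho\}$. The conditions of Lemma 3 hold. It gives $\theta_j\le a$ and $\theta_i\ge\min\{1,(a/2)\coth^2\rho\}$. Since $\coth^2\rho\ge\rho^{-2}\ge c\kappa/\ell^2$,
$$b^*(a)\ge c\min\left\{1,\frac{\kappa a}{\log^2(e+a\sqrt m)}\right\}.$$
Together with $b^*(a)\ge a$, these two bounds prove (5). □

**Proof of Theorem 2(ii).** Extra samples can be discarded, so we may take $m=\lfloor Kn/\log^2n\rfloor$. Use (16) with $\ell=\lceil\log_2(60\sqrt m)\rceil$ and $\alpha=\tanh^2\rho$. Then $\rho\le C\sqrt K$, and Lemma 3 gives
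$$\theta_i-\theta_j=\frac{1-\tanh^2\rho}{1+\tanh^2\rho}=\frac1{\cosh2\rho}\ge e^{-C\sqrt K}.$$
If $m\log^2n/n$ does not tend to infinity, this applies along a subsequence and rules out uniform consistency. □

### 5.6 Proof of Theorem 3

*Part (i).* If $\eta_j=0$, then $\theta_j=0$. If $\eta_i\ge b$, then $\theta_i\ge b/\sqrt2$ by (2). Sufficiency thus follows from Theorem 1.

For necessity, take $m=\lfloor cn^{2/3}\rfloor$ with $c$ small. Lemma 3 applies with $\ell=0$, $w_0=1$ and $w'=0$. It gives $\eta_i\ge\sigma$ and $\eta_j=0$.

*Part (ii), upper bound.* Let $F=(\Sigma_1\mid\Sigma_2)$, with sample version $\hat F$. For $v_i=(e_i;-e_i)$, we have $\eta_i=v_i^\top|F|v_i$. By (F5), every plug-in error is at most $2\sqrt2\|\hat F-F\|_{\mathrm F}$. The claim follows from $\mathbb E\|\hat F-F\|_{\mathrm F}^2\le4n^2/m$.

*Part (ii), lower bound.* Now set $p=\lfloor(n-2)/4\rfloor$ and $\Lambda=(p+1)/2$. A module has a regulator $Y\sim N(0,1)$ and an independent block of $p$ hub genes with covariance $(I+\mathbf 1\mathbf 1^\top)/2$. Let $Z$ be the sum of the hub genes divided by $\sqrt{p\Lambda}$, which is standard normal. The module also has $p$ targets
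$$X=\pm\big(Y\mu+Z\nu/\sqrt\Lambda\big)+\xi,\qquad\mu=e_1/2,$$
with independent noise $\xi\sim N(0,I/4)$.

Fix a large absolute constant $t$. In a module of the first type, $\nu=te_1$. In the second type, $\nu=te_1+t^2v$, where $v$ is a uniform unit vector orthogonal to $e_1$.

At $\nu=0$, the smallest eigenvalue of either covariance matrix is $(3-\sqrt5)/4>1/16$. Introducing $\nu$ applies a linear map within $\|\nu\|/\Lambda=o(1)$ of the identity. Target variances are at most $1/2+o(1)$. Both types are therefore admissible for large $n$.

The target covariance $\Omega$ satisfies $I/4\preceq\Omega\preceq I$. The matrix $\Sigma_1^2+\Sigma_2^2$ is block diagonal, with target block $2(\Omega^2+\mu\mu^\top+\nu\nu^\top)$. By operator monotonicity, the regulator has
$$\eta=2\sqrt2\,\mu^\top(\Omega^2+\mu\mu^\top+\nu\nu^\top)^{-1/2}\mu\asymp e_1^\top(I+\nu\nu^\top)^{-1/2}e_1,$$
with constants independent of $t$. The last expression equals $(1+t^2)^{-1/2}$ in the first type and is at least $t^2/(1+t^2)$ in the second. For large $t$, the two values of $\eta$ differ by an absolute constant.

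Reverse the target signs in the second cohort, and condition on the regulator and hub genes. Let $z\in\mathbb R^{2m}$ collect the values of $Z$. The two types now differ only by the mean shift $t^2zv^\top/\sqrt\Lambda$, in independent noise of variance $1/4$. With $v'$ an independent copy of $v$, their chi-squared divergence satisfies
$$1+\chi^2=\mathbb E_{v,v'}\exp\left(\frac{4t^4\|z\|^2}{\Lambda}v^\top v'\right)\le\exp\left(\frac{8t^8\|z\|^4}{\Lambda^2(p-1)}\right).$$

With probability at least $39/40$, we have $\|z\|^2\le80m$. For $m\le cn^{3/2}$ with $c$ small, the two types are therefore at total variation distance at most $1/10$.

As in Lemma 3, take two independent modules with the types in either order, and pad with independent genes. For every ranking, some admissible pair then has its two regulators misordered with probability at least $2/5$. □

## References

N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *Journal of the ACM* 42, 844–856.

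H. Araki and S. Yamagami. 1981. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics* 81, 89–96.

G. Blanchard and J.-B. Fermanian. 2021. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

T. T. Cai and A. Zhang. 2016. Inference for high-dimensional differential correlation matrices. *Journal of Multivariate Analysis* 143, 107–126.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. 2022. The price of tolerance in distribution testing. In *COLT*.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. 2014. Optimal algorithms for testing closeness of discrete distributions. In *SODA*.

S. Dasgupta and A. Gupta. 2003. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 60–65.

I. Diakonikolas and D. M. Kane. 2016. A new approach for testing properties of discrete distributions. In *FOCS*.

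L. H. Dicker. 2014. Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

I. Gallagher, A. Jones, and P. Rubin-Delanchy. 2021. Spectral embedding for dynamic networks with stability guarantees. *Advances in Neural Information Processing Systems* 34, 10158–10170.

N. Halko, P.-G. Martinsson, and J. A. Tropp. 2011. Finding structure with randomness. *SIAM Review* 53, 217–288.

S. Hong, W. Li, and G. Pan. 2026. High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

S. Janson. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

V. Koltchinskii and K. Lounici. 2017. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

W. Kong and G. Valiant. 2018. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

K. Levin. 2026. Adjacency spectral embeddings of correlation networks. arXiv:2602.21055.

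J. Li and S. X. Chen. 2012. Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* 40, 908–940.

P. Mandros, I. Gallagher, V. Fanfani, C. Chen, J. Fischer, A. Ismail, L. Hsu, E. Saha, D. K. DeConti, and J. Quackenbush. Large scale and stable graph differential analysis via multi-layer node embeddings and ranking. Preprint.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

N. Verzelen and E. Gassiat. 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Y. Wu and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

R. Zheng. 2025. Detection and estimation of vertex-wise latent position shifts across networks. arXiv:2502.01947.
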